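# On the Price of the Mangasarian–Fromovitz Kink Qualification for Abs-Normal Forms and MPECs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that enforcing the kink qualification MFKQ can increase the size of an exact abs-normal form exponentially. The maximum of a quartic polynomial over $N$ equidistant points, as a function of its four non-constant coefficients, has an abs-normal form with $O(\log N)$ switching variables. Among its forms that satisfy MFKQ at the origin, with arbitrary $\mathcal C^1$ data and any nesting depth, the smallest has exactly $N-1$. The same gap arises for MPEC-LICQ in affine Mathematical Programs with Equilibrium Constraints (MPECs) whose constraints determine all auxiliary variables uniquely. The lower bound uses the Graham–Pollak theorem and an MPEC constraint qualification that we derive from MFKQ: the linearized counterpart MPEC satisfies MPEC-LICQ outside a set of codimension two. We also prove that testing MFKQ for rational data is co-NP-complete, as conjectured by Walther and Griewank, even for two variables.

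**Keywords:** Abs-normal form, MPECs, kink qualifications, lower bounds, cyclic polytopes

**AMS Subject Classification:** 90C30, 90C33, 68Q17, 52B12

## 1 Introduction

A piecewise smooth function has many abs-normal forms, and kink qualifications are properties of the form. When a qualification fails, one may therefore try to rewrite the function. Hegerhorst-Schultchen, Kirches and Steinbach [7] translated abs-normal forms into MPECs. They proved that the kink qualification LIKQ corresponds to MPEC-LICQ, so that minimizers under LIKQ are strongly stationary. They left open which MPEC constraint qualification follows from the weaker condition MFKQ. In this paper we give such a qualification and use its multipliers to show that the rewriting can be exponentially expensive, even for a convex piecewise linear function of four variables.

**Notation.** We mostly follow [7]. We put $\bar n:=\{1,\dots,n\}$ and write $[A]_{\mathcal S}$ for the rows of $A$ with indices in $\mathcal S$. A signature is a vector $\sigma\in\{-1,0,1\}^s$, and $\Sigma:=\operatorname{diag}(\sigma)$. It is *definite* if it has no zero entry. The relation $\sigma\succeq\hat\sigma$ means that $\sigma_i=\hat\sigma_i$ whenever $\hat\sigma_i\ne0$. A subset of $\mathbb R^n$ is *thin* if it is a finite union of affine subspaces of dimension at most $n-2$.

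**Definition 1** (Abs-Normal Form [5])**.** An *abs-normal form* of a function $\phi$ of $n$ variables consists of $\mathcal C^1$ functions $f$ and $F$ with

$$\phi(x)=f(x,|z|),\qquad z=F(x,|z|),\qquad \partial_2F\ \text{strictly lower triangular}. \tag{1}$$

The components of $z=z(x)\in\mathbb R^s$ are the *switching variables*. We put $\sigma(x):=\operatorname{sign}z(x)$ and call $\alpha(x):=\{i: z_i(x)=0\}$ the *active set*. The form is *abs-linear* if $f$ and $F$ are affine.

With $Z:=\partial_1F$ and $L:=\partial_2F$ evaluated at the point under consideration, the Jacobian of $z$ for a fixed signature $\sigma$ is

$$J_\sigma:=(I-L\Sigma)^{-1}Z.$$

**Definition 2** (Kink Qualifications [6, 7, 16])**.** LIKQ holds at $x$ if $[J_{\sigma(x)}]_{\alpha(x)}$ has full row rank. MFKQ holds at $x$ if, for every definite $\sigma\succeq\sigma(x)$, the system $[\Sigma J_\sigma]_{\alpha(x)}w>0$ is solvable or the system $[\Sigma J_\sigma]_{\alpha(x)}w\ge0$ has only the solution $w=0$.

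As in [6, 16], the Jacobian in MFKQ is that of the branch $\sigma$. The proof of [7, Lemma 17] evaluates it at $\sigma(x)$ instead. The two readings agree if $L=0$, and our results concern the first.

**Contributions.** We consider the function

$$\phi_N(x):=\max_{t\in\bar N}\ \ell_t(x),\qquad \ell_t(x):=tx_1+t^2x_2+t^3x_3+t^4x_4 . \tag{2}$$

Theorem 15 shows that $\phi_N$ has an abs-linear form with $O(\log N)$ switching variables, whereas the minimum among abs-normal forms satisfying MFKQ at the origin is exactly $N-1$. The lower bound has two ingredients.

- MFKQ implies MPEC-LICQ for the linearized counterpart MPEC outside a thin set (Prop. 7). This gives an answer to the question in [7, §3], and the codimension is optimal.
- A uniquely solvable affine MPEC with this property needs $N-1$ complementarity pairs to model a convex function with $N$ pairwise adjacent affine pieces (Theorem 11). No triangularity is assumed.

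Theorem 16 proves the conjecture of Walther and Griewank [16] that testing MFKQ is co-NP-complete.

MPEC-LICQ and LIKQ are known to be generic [14, 1]. Those results perturb the function, whereas we keep it fixed. The closest earlier result that we know is due to Kaibel and Walter [9], who showed that nondegenerate linear extended formulations of polytopes can be exponentially larger than degenerate ones. Their setting has no complementarity constraints. Abs-linear forms are essentially ReLU networks, for which Hertrich and Loho [8] obtain exponential lower bounds at any depth under sign restrictions on the weights. Our bound permits arbitrary signs and assumes a kink qualification instead.

Several ideas in the proofs have precedents. Bondarenko [3] used pairwise adjacent vertices of polytopes to bound a restricted class of decision trees, and Zaks [17] applied the Graham–Pollak theorem to pairwise adjacent boxes. The function (2) is the support function of a cyclic polytope, which has a linear extended formulation of size $O(\log^2N)$ [2]. Shifting the input to avoid the transition zones of continuous gates is familiar from network approximation [11].

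**Structure.** Section 2 collects what we need about MPECs, and Section 3 relates MFKQ to MPEC-LICQ. Section 4 proves the exponential gap, and Section 5 treats the complexity of testing MFKQ. Section 6 concludes. An appendix contains two perturbation estimates.

## 2 Prerequisites about Affine MPECs

**Definition 3** (Affine MPEC)**.** An *affine MPEC* with $s$ complementarity pairs is a problem

$$\min_{y,u,v}\ \varphi(y,u,v)\quad\text{s.t.}\quad c(y,u,v)=0,\quad 0\le u\perp v\ge0, \tag{3}$$

where $u,v\in\mathbb R^s$ and $\varphi,c$ are affine. At a feasible point let $\mathcal U_+:=\{i:u_i>0\}$, $\mathcal V_+:=\{i:v_i>0\}$ and $\mathcal D:=\{i:u_i=v_i=0\}$.

*MPEC-LICQ* holds if the gradients of the components of $c$, of the vanishing $u_i$, and of the vanishing $v_i$ are linearly independent. The point is *strongly stationary* if there are multipliers with

$$\partial_{y,u,v}\big(\varphi-\lambda^Tc-\mu_{\rm u}^Tu-\mu_{\rm v}^Tv\big)=0,\qquad \mu_{{\rm u},i}u_i=\mu_{{\rm v},i}v_i=0\quad(i\in\bar s), \tag{4}$$

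and $\mu_{{\rm u},i},\mu_{{\rm v},i}\ge0$ for $i\in\mathcal D$.

Under MPEC-LICQ, system (4) has at most one solution. The *counterpart MPEC* of (1) has $y=x$, $\varphi=f(x,u+v)$ and $c=u-v-F(x,u+v)$. We use two published results.

**Proposition 4.**

(a) *A local minimizer of an MPEC at which MPEC-LICQ holds is strongly stationary* [13].

(b) *LIKQ holds at $x$ if and only if the counterpart MPEC satisfies MPEC-LICQ at its feasible point over $x$* [7, Lemma 15].

**Definition 5** (Regular Model)**.** An affine MPEC with $y=(x,\eta)$ is a *model* of $\psi:\mathbb R^n\to\mathbb R$ if for every $x\in\mathbb R^n$ it has exactly one feasible point

$$\pi(x)=(x,\eta(x),u(x),v(x)),$$

and $\varphi(\pi(x))=\psi(x)$. The model is *regular* if MPEC-LICQ holds at $\pi(x)$ for all $x$ outside a thin set.

The counterpart MPEC of an abs-linear form is a model of the function it represents. In every model, $\pi$ is continuous. Indeed, the feasible set is a finite union of polyhedra on each of which the projection to $x$ is injective. Hence $\pi$ is affine on each of finitely many closed polyhedra that cover $\mathbb R^n$.

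## 3 MFKQ Implies MPEC-LICQ up to Codimension Two

Fix a point $\hat x$ of an abs-normal form. Linearize $f$ and $F$ there, replace $|z_i|$ by $\sigma_i(\hat x)z_i$ for every inactive $i$, and eliminate the inactive components by forward substitution. The chain rule for directional derivatives gives an abs-linear form, for which we reuse the letters $z$, $Z$ and $L$:

$$\phi'(\hat x;w)=a^Tw+b^T|z(w)|,\qquad z(w)=Zw+L|z(w)|. \tag{5}$$

We call (5) the *linearization* at $\hat x$. It has $|\alpha(\hat x)|$ switching variables, all active at $w=0$. Its matrices $J_\sigma$ consist of the active rows of the original ones, so it satisfies MFKQ at $0$ if and only if the original form does at $\hat x$.

For definite $\sigma$, uniqueness of $z(w)$ gives

$$\Sigma J_\sigma w\ge0\iff\sigma\succeq\sigma(w),\qquad\text{and then } z(w)=J_\sigma w. \tag{6}$$

**Lemma 6** (LIKQ away from the origin implies MFKQ)**.** *The rank of $[J_\sigma]_{\alpha(w)}$ is the same for all $\sigma\succeq\sigma(w)$. If (5) satisfies LIKQ at every $w\ne0$, then it satisfies MFKQ at $0$.*

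*Proof.* Write $\Sigma_0$ and $J_0$ for the matrices belonging to $\sigma(w)$. Then

$$J_\sigma=J_0+WJ_\sigma,\qquad W:=(I-L\Sigma_0)^{-1}L(\Sigma-\Sigma_0).$$

The matrix $W$ is strictly lower triangular, and its columns outside $\alpha(w)$ vanish. Thus the active rows of $J_\sigma$ and $J_0$ differ by an invertible factor.

Now let $\sigma$ be definite and $\Sigma J_\sigma w\ge0$ with $w\ne0$. By (6) and LIKQ there is $w'$ with $[\Sigma J_\sigma]_{\alpha(w)}w'>0$. Then $\Sigma J_\sigma(w+\varepsilon w')>0$ for small $\varepsilon>0$. □

**Proposition 7** (MFKQ implies regularity)**.** *Let $n\ge2$ and let MFKQ hold at $\hat x$. Then the counterpart MPEC of (5) is a regular model of $\phi'(\hat x;\cdot)$.*

*Proof.* Consider the finitely many hyperplanes that are kernels of nonzero rows of the matrices $J_\sigma$. Let $X$ be the union of $\{0\}$ and all intersections of two distinct such hyperplanes. This set is thin.

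Fix $w\notin X$. The hyperplanes cut a small ball around $w$ into at most two open components. For each of the $2^{|\alpha(w)|}$ definite signatures $\sigma\succeq\sigma(w)$, MFKQ and (6) show that the open cone

$$O_\sigma:=\{w':\Sigma J_\sigma w'>0\}$$

is nonempty. Its closure contains $w$. So it meets one of the components, and then contains that component. The cones $O_\sigma$ are pairwise disjoint by (6), and therefore $|\alpha(w)|\le1$.

If $\alpha(w)=\{i\}$, then row $i$ of $J_\sigma$ is nonzero because $O_\sigma\ne\emptyset$. By Lemma 6, LIKQ holds at $w$. Prop. 4(b) completes the proof. □

**Example 8** (Codimension two is optimal)**.** On $\mathbb R^n$, $n\ge2$, let

$$z_1=x_1,\qquad z_2=x_2,\qquad z_3=|z_1|-|z_2|.$$

All eight definite signatures occur, so MFKQ holds at $0$. LIKQ fails on the whole subspace $x_1=x_2=0$, since the third row of $Z$ vanishes.

In this example every branch problem satisfies MFCQ at $0$, while MPEC-MFCQ fails. Thus Lemma 16 in the preprint version of [7] does not hold as stated. We do not use that lemma.

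One might hope to avoid the lower bound of the next section with a weaker qualification that still yields strong stationarity. No condition on $F$ alone can do so.

**Proposition 9** (LIKQ is necessary for strong stationarity)**.** *Suppose an abs-linear form violates LIKQ at $\bar x$. Then for some linear objective, $\pi(\bar x)$ is a local minimizer of the counterpart MPEC but is not strongly stationary.*

*Proof.* Put $\alpha=\alpha(\bar x)$. Near $\bar x$ we have $z_\alpha=Z'(x-\bar x)+L'|z_\alpha|$, where $Z'=[J_{\sigma(\bar x)}]_\alpha$ and $L'$ is strictly lower triangular. Some row $i$ of $Z'$ lies in the span of the earlier rows. Hence, for some $C>0$, the objective

$$\varphi:=C\sum_{j\in\alpha,\ j<i}(u_j+v_j)-(u_i+v_i)$$

is nonnegative at all feasible points near $\pi(\bar x)$. It vanishes at $\pi(\bar x)$.

Strong stationarity would make $\pi(\bar x)$ a local minimizer also after dropping $u_jv_j=0$ for $j\in\alpha$, since that problem is locally a linear program. But keep $x=\bar x$, set $u_i=v_i=\varepsilon$, and compute the later pairs by forward substitution. This point is feasible for the relaxed problem and has $\varphi=-2\varepsilon$. □

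## 4 Enforcing MFKQ Can Take Exponentially Many Switching Variables

We first prove the lower bound. We then show that it is attained for $\phi_N$, and finally construct a short form without a kink qualification.

**Definition 10** (Adjacent Pieces)**.** Let $\psi$ be the maximum of finitely many distinct affine functions. Two of them are *adjacent* if at some point exactly these two attain the maximum.

**Theorem 11** (Lower bound for regular models)**.** *If $\psi$ has $N$ pairwise adjacent pieces, then every regular model of $\psi$ has at least $N-1$ complementarity pairs.*

*Proof.* Assume $N\ge2$. In this proof, $\ell_1,\dots,\ell_N$ denote the pairwise adjacent pieces. By adjacency, each polyhedron $P_t:=\{x:\psi(x)=\ell_t(x)\}$ has nonempty interior. Let $X$ be the thin set from Definition 5, and write $\mathcal D(x)$ for the set $\mathcal D$ at $\pi(x)$.

*Step 1: Few pairs are degenerate.* Fix $x\notin X$. With the index sets of $\pi(x)$, let $E$ be the affine space

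$$c=0,\qquad u_i=0\ \ (i\in\mathcal V_+),\qquad v_i=0\ \ (i\in\mathcal U_+\cup\mathcal D).$$

By MPEC-LICQ, the map $u_{\mathcal D}:E\to\mathbb R^{|\mathcal D|}$ is onto. The points of $E$ near $\pi(x)$ with $u_{\mathcal D}>0$ therefore form a nonempty relatively open set, and they are feasible. The projection to $x$ is injective on this set, so $\dim E\le n$.

Consequently $\pi(x)$ lies in the affine space $E\cap\{u_{\mathcal D}=0\}$ of dimension at most $n-|\mathcal D|$. There are finitely many such spaces. After enlarging the thin set $X$, we thus have

$$|\mathcal D(x)|\le1\quad\text{for } x\notin X,\qquad \mathcal D(x)=\emptyset\quad\text{on a dense set}. \tag{7}$$

*Step 2: One multiplier serves a whole piece.* Fix $t$ and replace the objective by $\varphi-\ell_t(x)$. For $x\in P_t\setminus X$, the point $\pi(x)$ is a global minimizer of this problem. By Prop. 4(a), system (4) has a unique solution there.

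This solution is locally constant on $P_t\setminus X$. Indeed, the first equation of (4) does not depend on the point, and components of $u,v$ that are positive at $x$ stay positive nearby. So the multiplier at a nearby point also solves (4) at $x$.

The set $P_t\setminus X$ is connected, because $\operatorname{int}(P_t)\setminus X$ is connected and dense in it. Hence a single multiplier $(\lambda^t,\mu^t_{\rm u},\mu^t_{\rm v})$ serves all its points. By continuity,

$$\mu^t_{{\rm u},i}\,u_i(x)=\mu^t_{{\rm v},i}\,v_i(x)=0\qquad(x\in P_t,\ i\in\bar s). \tag{8}$$

The associated Lagrangian is affine, has zero gradient, and vanishes at $\pi(x)$ for $x\in P_t$. It is therefore identically zero, which gives

$$\psi(x)-\ell_t(x)=\sum_{i=1}^s\big(\mu^t_{{\rm u},i}\,u_i(x)+\mu^t_{{\rm v},i}\,v_i(x)\big)\qquad(x\in\mathbb R^n). \tag{9}$$

*Step 3: Exactly one pair separates any two pieces.* Define

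$$\mathcal A_i:=\{t\in\bar N:u_i\equiv0\text{ on }P_t\},\qquad \mathcal B_i:=\{t\in\bar N:v_i\equiv0\text{ on }P_t\}.$$

These two sets are disjoint by (7). Say that $i$ *separates* $t$ and $t'$ if one of them lies in $\mathcal A_i$ and the other in $\mathcal B_i$.

Let $t\ne t'$. The points at which exactly $\ell_t$ and $\ell_{t'}$ are maximal form a nonempty relatively open subset of a hyperplane. Choose such a point $\bar x\notin X$. Every separating index lies in $\mathcal D(\bar x)$, so there is at most one.

By (8) and complementarity, all terms of (9) with $i\notin\mathcal D(\bar x)$ vanish near $\bar x$, both for $t$ and for $t'$. The left side of (9) does not vanish identically there. Hence $\mathcal D(\bar x)=\{i\}$ for some $i$, and near $\bar x$,

$$\max(\ell_{t'}-\ell_t,0)=\mu^t_{{\rm u},i}u_i+\mu^t_{{\rm v},i}v_i,\qquad
\max(\ell_t-\ell_{t'},0)=\mu^{t'}_{{\rm u},i}u_i+\mu^{t'}_{{\rm v},i}v_i .$$

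Take $x'$ near $\bar x$ with $\ell_{t'}(x')>\ell_t(x')$. One term on the right of the first identity is nonzero at $x'$. By symmetry between $u$ and $v$, assume $\mu^t_{{\rm v},i}v_i(x')\ne0$. Since $x'\in P_{t'}$, equation (8) gives $\mu^{t'}_{{\rm v},i}=0$. The second identity then forces $\mu^{t'}_{{\rm u},i}\ne0$. Using (8) again, we obtain $t\in\mathcal B_i$ and $t'\in\mathcal A_i$.

*Step 4: Counting.* By Step 3, the complete bipartite graphs with sides $\mathcal A_i,\mathcal B_i$ partition the edges of the complete graph on $\bar N$. The Graham–Pollak theorem [4] states that this requires $s\ge N-1$. We recall Tverberg's proof [15]. For $\xi\in\mathbb R^N$, the partition gives

$$\Big(\sum_t\xi_t\Big)^2=\sum_t\xi_t^2+2\sum_{i=1}^s\Big(\sum_{t\in\mathcal A_i}\xi_t\Big)\Big(\sum_{t\in\mathcal B_i}\xi_t\Big).$$

If $s\le N-2$, some $\xi\ne0$ satisfies $\sum_t\xi_t=0$ and $\sum_{t\in\mathcal A_i}\xi_t=0$ for all $i$. Then $\sum_t\xi_t^2=0$, a contradiction. □

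**Corollary 12** (Lower bound under MFKQ)**.** *Let $n\ge2$, and let $\phi'(\hat x;\cdot)$ be a maximum of linear functions with $N$ pairwise adjacent pieces. Every abs-normal form of $\phi$ that satisfies MFKQ at $\hat x$ has $|\alpha(\hat x)|\ge N-1$.*

*Proof.* Combine Prop. 7 and Theorem 11. □

We return to the functions $\ell_t$ in (2), and write $p_x(t):=\ell_t(x)$ for the polynomial with coefficients $x$.

**Lemma 13** (The running maximum satisfies MFKQ)**.** *The abs-linear form of $\phi_N=m_N$ given by*

$$m_1=\ell_1,\qquad z_k=\ell_{k+1}-m_k,\qquad m_{k+1}=m_k+\tfrac12(z_k+|z_k|)\qquad(1\le k<N)$$

*satisfies LIKQ at every $x\neq0$ and MFKQ at $0$.*

*Proof.* For four nondegenerate intervals $I$ with disjoint interiors, the linear forms $x\mapsto\int_Ip_x'$ are independent. Indeed, if all four vanish, then $p_x'$ has four zeros and degree at most three, so $x=0$. Independence of fewer such forms follows by adding intervals.

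Fix $x\ne0$, and obtain $\sigma$ from $\sigma(x)$ by replacing zeros with $+1$. On this branch $m_k=\ell_{t_k}$, where $t_k:=1+\max(\{0\}\cup\{j<k:\sigma_j=1\})$. Row $k$ of $J_\sigma$ is $\ell_{k+1}-\ell_{t_k}$, which is the linear form belonging to the interval $[t_k,k+1]$.

For active indices $k<k'$ we have $t_{k'}\ge k+1$, so their intervals have disjoint interiors. The active rows vanish at $x\ne0$. Hence there are at most three of them, and they are independent. Lemma 6 gives both claims. □

The short form performs several binary searches for the local maxima of $p_x$. A continuous program cannot make exact comparisons at all inputs. We therefore run each search on five perturbed inputs, one of which has no close comparisons, and penalize undecided comparisons so that no search overestimates the maximum.

**Lemma 14** (A form of logarithmic size)**.** *For $N\ge2$, the function $\phi_N$ has an abs-linear form with at most $510\lceil\log_2N\rceil+154$ switching variables.*

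*Proof.* By Lemma 13 we may assume $N\ge17$. It suffices to compute $\phi_N$ by linear operations and the stated number of absolute values. A maximum or minimum of two numbers costs one absolute value. The function

$$\operatorname{clip}(\xi,\beta):=\tfrac12\big(|\xi+\beta|-|\xi-\beta|\big)$$

costs two. For $\beta\ge0$ it projects $\xi$ onto $[-\beta,\beta]$, and it is 1-Lipschitz in each argument. We apply it to vectors componentwise.

*Step 1: Difference tables.* Let $\Delta p(t):=p(t+1)-p(t)$ and $d(x,t):=(\Delta^jp_x(t))_{j=0}^4$. Then $d(x,t+h)=T^hd(x,t)$ for integers $h$, where $(Td)_j=d_j+d_{j+1}$ for $j<4$ and $(Td)_4=d_4$. Put

$$B:=16(N+4)^4,\qquad G:=B+1,\qquad\delta:=G^{-9},\qquad g:=(1,G,G^2,G^3)^T. \tag{10}$$

For $t\in\bar N$, each $d_j(\cdot,t)$ is a nonzero linear form with integer coefficients of modulus at most $B$. The entries of $T^h$ are binomial coefficients, and $\|T^h\|_\infty,\|T^h-I\|_\infty\le B$ for $|h|\le N$. We compute

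$$\rho:=\|x\|_1,\qquad x^i:=x+\delta^i\rho\,g\qquad(i=1,\dots,5), \tag{11}$$

and note that $\|x^i\|_1\le2\rho$.

*Step 2: The program.* Let $k:=\lceil\log_2(N-8)\rceil$ and $n_0:=N-8$. For $l\in\bar k$ put $h_l:=\lfloor n_{l-1}/2\rfloor$ and $n_l:=n_{l-1}-h_l$. Then $n_k=1$ and $\sum_lh_l=N-9$.

There is one run for each $i\in\{1,\dots,5\}$ and $r\in\{1,2,3\}$. It starts with $d:=d(x,5)$ and $\tilde d:=d(x^i,5)$, and for $l=1,\dots,k$ executes

$$\begin{aligned}
e_j&:=\operatorname{clip}\big(\delta^{-6}(T^{h_l}\tilde d)_j,\ \rho\big)\qquad(j=1,\dots,4),\\
\beta_l&:=\tfrac12\rho+\tfrac12\operatorname{clip}\Big(\sum_{j=1}^3|e_j-e_{j+1}|-(2r-1)\rho,\ \rho\Big),\\
d&:=d+\operatorname{clip}\big((T^{h_l}-I)d,\ 4B\beta_l\big),\\
\tilde d&:=\tilde d+\operatorname{clip}\big((T^{h_l}-I)\tilde d,\ 4B\beta_l\big).
\end{aligned}$$

Always $0\le\beta_l\le\rho$. The run returns

$$\Phi_{i,r}(x):=\max_{j=-4,\dots,4}(T^jd)_0-G^{k+2}\sum_{l=1}^k\min(\beta_l,\rho-\beta_l).$$

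The output $\Phi(x)$ is the maximum of these 15 values and the 16 values $\ell_t(x)$ with $t\le8$ or $t\ge N-7$.

One iteration uses $8+5+10+10$ absolute values, and its penalty term uses one more. The total is $4+15(34k+8)+30=510k+154$. Clearly $\Phi(0)=0$, so let $x\ne0$.

*Step 3: $\Phi\le\phi_N$.* Suppose that $d$ is updated with any numbers $\beta_l'\in\{0,\rho\}$ in place of the $\beta_l$. Each update then either leaves $d$ unchanged or multiplies it by $T^{h_l}$, since differences of table entries are at most $2B\rho$ in modulus. The final vector is $d(x,\tau)$ with

$$\tau=5+\sum_{l:\,\beta_l'=\rho}h_l\in[5,N-4].$$

The resulting maximum is $\max_{|j|\le4}p_x(\tau+j)\le\phi_N(x)$.

Now let $\beta'_l$ be an element of $\{0,\rho\}$ nearest to $\beta_l$. If $\varepsilon_l$ is the $\infty$-distance between the two versions of $d$ after iteration $l$, then

$$\varepsilon_0=0,\qquad\varepsilon_l\le G\varepsilon_{l-1}+4B|\beta_l-\beta'_l|.$$

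So the two maxima differ by at most $B\varepsilon_k\le G^{k+2}\sum_l|\beta_l-\beta_l'|$. This is the penalty, and hence $\Phi_{i,r}(x)\le\phi_N(x)$.

*Step 4: $\Phi\ge\phi_N$.* Let $t^*$ maximize $p_x$ on $\bar N$. We may assume $9\le t^*\le N-8$. By Lemma 17(a) in the appendix, there is an $i$ with

$$|d_j(x^i,t)|\ge\delta^6\rho\qquad(1\le j\le4,\ t\in\bar N). \tag{12}$$

Let $V(t)$ be the number of sign changes in $d_1(x^i,t),\dots,d_4(x^i,t)$. As in the Budan–Fourier theorem, $V$ is nonincreasing on $\bar N$. To see this, pass from $t$ to $t+1$ by replacing $d_j$ with $d_j+d_{j+1}$ for $j=1,2,3$ in turn. Each new entry is nonzero by (12). It keeps its sign or takes that of its right neighbor, and neither increases the number of sign changes.

By Lemma 17(b) and (12), there is an integer $\tau\in[t^*-4,t^*+2]$ with $d_1(x^i,\tau)>0>d_1(x^i,\tau+1)$. Since $d_4$ does not depend on $t$, the parity of $V$ changes there. Hence $r:=V(\tau)$ lies in $\{1,2,3\}$, and $\tau$ is the last index with $V(\tau)\ge r$.

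Consider run $(i,r)$. We claim that after $l$ iterations it holds $d=d(x,\tau_l)$ and $\tilde d=d(x^i,\tau_l)$, where

$$\tau\in[\tau_l,\tau_l+n_l-1]\subseteq[5,N-4].$$

This is true for $l=0$ with $\tau_0=5$. In iteration $l$, (12) gives $e_j=\rho\operatorname{sign}d_j(x^i,\tau_{l-1}+h_l)$. The sum in the definition of $\beta_l$ thus equals $2\rho V(\tau_{l-1}+h_l)$. It follows that $\beta_l=\rho$ if $\tau_{l-1}+h_l\le\tau$, and $\beta_l=0$ otherwise. In the first case both tables advance by $h_l$, because their increments are at most $4B\rho$ in modulus. In the second case they stay, and $h_l\le n_l$. This proves the claim.

At the end $\tau_k=\tau$ and the penalty vanishes. Since $|t^*-\tau|\le4$, we get $\Phi_{i,r}(x)\ge p_x(t^*)=\phi_N(x)$. □

**Theorem 15** (Exponential price of MFKQ and MPEC-LICQ)**.** *Let $N\ge2$ and $\psi_N(x_1,x_2,x_3):=\phi_N(x_1,x_2,x_3,-1)$.*

(a) *The least number of switching variables in an abs-normal form of $\phi_N$ near $0$ lies between $\log_2N$ and $510\lceil\log_2N\rceil+154$.*

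(b) *Among the forms that satisfy MFKQ at $0$, the least number is $N-1$.*

(c) *The function $\psi_N$ has a model with $O(\log N)$ complementarity pairs. Among its models that satisfy MPEC-LICQ at all feasible points, and also among its regular models, the least number is $N-1$.*

*Proof.* For $t\ne t'$ in $\bar N$, choose $x$ with

$$p_x(\tau)=(tt')^2-(\tau-t)^2(\tau-t')^2.$$

Exactly $\ell_t$ and $\ell_{t'}$ are maximal at $x$, and $x_4=-1$. So both $\phi_N$ and $\psi_N$ have $N$ pairwise adjacent pieces. Moreover, $\phi_N'(0;\cdot)=\phi_N$.

A linearization with $s$ switching variables has at most $2^s$ pieces. With Lemma 14 this proves (a). Corollary 12 and Lemma 13 prove (b).

The lower bound in (c) is Theorem 11. For the upper bounds, set $x_4=-1$ in the forms of Lemmas 13 and 14 and pass to the counterpart MPECs. In Lemma 13, the active rows are independent and annihilate $(x_1,x_2,x_3,-1)$. They therefore remain independent when the fourth column is deleted. So LIKQ holds everywhere, and Prop. 4(b) applies. □

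Subtracting the mean of the $\ell_t$ from $\phi_N$ changes none of the counts and makes the origin the unique minimizer.

Exact representation is essential in Theorem 15. An arbitrarily small generic change of $Z$ in the short form makes all maximal minors of all $J_\sigma$ nonzero. By Lemma 6 this restores MFKQ, but for a slightly different function.

## 5 Testing MFKQ is co-NP-Complete

LIKQ is a single rank condition. We now show that MFKQ has no polynomial-time test unless $\mathrm P=\mathrm{NP}$.

**Theorem 16** (Complexity of MFKQ)**.** *Given rational $Z$ and $L$, deciding whether (5) satisfies MFKQ at $0$ is co-NP-complete. This remains true under the restriction $n=2$, and also under the restriction $L=0$.*

*Proof.* A violating signature can be verified by linear programming, so the problem is in co-NP.

*The case $n=2$.* We reduce from the NP-complete problem PARTITION [12]: given positive integers $\gamma_1,\dots,\gamma_k$, is there $\varepsilon\in\{-1,1\}^k$ with $\sum_j\varepsilon_j\gamma_j=0$? For $w=(y_1,t)$ define

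$$y_{j+1}:=3|y_j|-2t,\qquad \beta_j:=\tfrac12\big(|12y_j-t|-|12y_j-3t|\big),\qquad\zeta:=\sum_{j=1}^k\gamma_j\beta_j .$$

The switching variables are $y_j$, $12y_j-t$ and $12y_j-3t$ for $j\in\bar k$, followed by $\zeta$. Note that $\beta_j=\pm t$ unless $y_j$ lies strictly between $t/12$ and $t/4$.

Suppose $\varepsilon$ is a solution. Put $t=1$, $y_k=\varepsilon_k$, and $y_j=\varepsilon_j(y_{j+1}+2)/3$ for $j<k$. Then $1/3\le\varepsilon_jy_j\le1$, so $\beta_j=\varepsilon_jt$ near this point. Thus $\zeta$ vanishes on an open set, and LIKQ fails there. By Prop. 7, MFKQ fails.

Suppose there is no solution. At any $w\ne0$, at most one $j$ has $|y_j|\le|t|/4$:

- If $t>0$ and $|y_j|\le t/4$, then $|y_l|>t$ for all $l>j$.
- If $t<0$, then $y_j\ge2|t|$ for all $j\ge2$.
- If $t=0$, then no $y_j$ vanishes.

Hence at most one of the first $3k$ switching variables is active at $w$. If one is, then $t\ne0$ and all $\beta_j$ equal $\pm t$, so $\zeta\ne0$. The active variable has a nonzero derivative with respect to $y_1$, and LIKQ holds.

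The zeros of the first $3k$ variables form finitely many rays, which cut the plane into sectors. On each sector $\zeta$ is linear, and it is nonzero on the boundary rays. So its gradient is nonzero, and LIKQ also holds where $\zeta$ is active. Lemma 6 yields MFKQ.

*The case $L=0$.* Khachiyan [10] proved that it is NP-hard to decide whether a rational $s\times n$ matrix $Z$, $s>n$, has $n$ linearly dependent rows. We show that this is equivalent to the failure of MFKQ.

If any $n$ rows are independent, then fewer than $n$ rows vanish at each $w\ne0$, and Lemma 6 gives MFKQ. Otherwise take $n$ dependent rows, a common zero $w\ne0$ of them, and $\lambda\ne0$ supported on them with $\lambda^TZ=0$. Choose a definite $\sigma\succeq\sigma(w)$ with $\Sigma\lambda\ge0$. Then $\Sigma Zw\ge0$, while $\Sigma Zw'>0$ would give $0=\lambda^TZw'>0$. So MFKQ fails. □

## 6 Conclusion

MFKQ forces MPEC-LICQ for the linearized counterpart MPEC outside a set of codimension two. On a convex function, this assigns one multiplier to each linear piece and exactly one complementarity pair to each two adjacent pieces. For $\phi_N$, the running maximum is therefore a smallest form satisfying MFKQ, although exponentially smaller forms exist. The same obstruction applies to MPEC-LICQ in uniquely solvable affine MPECs, triangular or not. So the hypothesis of the strong stationarity result in [7] cannot in general be secured by an exact affine reformulation of this kind with polynomial size.

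Our argument needs four variables for MFKQ, because graphs of three-dimensional polytopes are planar and have no large cliques. We do not know whether a superpolynomial gap occurs with two or three variables.

## A On the perturbed inputs in Lemma 14

We use the notation (10) and (11), and note that $G>240$.

**Lemma 17** (Five perturbations suffice)**.** *Let $x\ne0$.*

(a) *Some $i\in\{1,\dots,5\}$ satisfies (12).*

(b) *Let $t^*$ maximize $p_x$ on $\bar N$, with $5\le t^*\le N-4$. For every $i\in\{1,\dots,5\}$ there are integers $t_-\in[t^*-4,t^*-1]$ and $t_+\in[t^*+1,t^*+4]$ with $p_{x^i}(t_\pm)<p_{x^i}(t^*)$.*

*Proof.* Let $q\in\mathbb Z^4$ be nonzero with $\|q\|_\infty\le B$. The last nonzero term of $q^Tg$ outweighs the sum of the earlier ones, so

$$1\le|q^Tg|<G^4. \tag{13}$$

(a) If the claim fails, there are such vectors $q_1,\dots,q_5$ with $|q_i^Tx^i|<\delta^6\rho$. By Cramer's rule they satisfy a nontrivial integer relation $\sum_i\kappa_iq_i=0$ with $|\kappa_i|\le24B^4\le G^5/10$. Using this relation to eliminate $x$ gives

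$$\Big|\sum_{i=1}^5\kappa_i\delta^i\,q_i^Tg\Big|\le\tfrac12G^5\delta^6\le\tfrac12\delta^5.$$

Let $j$ be the first index with $\kappa_j\ne0$. By (13), the left side is at least

$$\delta^j\big(1-\tfrac4{10}G^9\delta\big)=\tfrac35\delta^j\ge\tfrac35\delta^5,$$

a contradiction.

(b) The four forms $\ell_{t^*+j}-\ell_{t^*}$, $j=1,\dots,4$, are independent, since a polynomial of degree at most four that takes the same value at five points is constant. Their matrix has integer entries of modulus at most $B$, so its inverse has entries of modulus at most $6B^3$. One of the forms therefore has modulus at least $\rho/(96B^3)\ge G^{-4}\rho$ at $x$. Since $t^*$ is a maximizer, this gives $t_+$ with

$$p_x(t_+)\le p_x(t^*)-G^{-4}\rho.$$

By (13), replacing $x$ with $x^i$ changes each value on $\bar N$ by less than $G^{-5}\rho$. Hence $p_{x^i}(t_+)<p_{x^i}(t^*)$. The same argument with $t^*-j$ yields $t_-$. □
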